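# Proportional Fairness Beyond Log-Convex Interference Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a wireless network without noise or power constraints, a proportionally fair power allocation may fail to exist or to be unique. Boche and Schubert gave criteria in terms of the dependency matrix, for strictly monotonic log-convex interference functions satisfying a positivity condition. We determine how far these criteria extend when arbitrary positive user weights are allowed. The existence criterion holds whenever the interference grows with exponent one in each interferer and no interferer can be completely masked by the others. Log-convexity is not needed. Among the classes containing the original one, this is the largest for which the criterion holds for all weights. Among the classes containing the linear functions, the largest for which both the existence and the uniqueness criterion hold for all weights consists of the strictly log-convex functions with the same growth. We then study multi-antenna receivers with optimal linear beamforming, which lie outside both classes. If receiver $k$ has $N_k$ antennas and at least $N_k$ interferers, an optimizer exists for almost every channel if and only if the existence criterion survives every deletion of $N_k-1$ nonzero entries from each row $k$ of the dependency matrix. The corresponding statement holds for uniqueness. Testing the existence condition is coNP-complete, even with at most two antennas per receiver.**

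***Index Terms*—Beamforming, interference functions, matrix scaling, power control, proportional fairness.**

## I. Introduction

Wireless users who share a frequency band cannot choose their transmission powers independently, since raising one signal-to-interference ratio (SIR) tends to lower others. Proportional fairness [2] resolves this conflict by maximizing the product of the SIRs. In an interference-limited network the SIR region is unbounded, and the maximum need not be attained.

Boche and Schubert [1] showed that, for a class of log-convex interference functions, attainment depends only on who interferes with whom. In this paper we find the exact range of validity of their criterion. We then extend the criterion to receivers that use several antennas to suppress interference, for which log-convexity fails.

We first fix the model and recall what is known.

### A. Interference Model and Proportional Fairness

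Vector inequalities and exponentials are taken component-wise. The unit vectors are $\mathbf e_l$, the indicator vector of a set $S$ is $\mathbf 1_S$, and $\|\mathbf s\|_\infty$ is the maximum norm.

*Definition 1 ([3]):* An *interference function* is a map $\mathcal I:\mathbb R^d_{++}\to\mathbb R_{++}$ that is nondecreasing and satisfies $\mathcal I(a\mathbf p)=a\mathcal I(\mathbf p)$ for $a>0$. Its *dependency set* $L$ consists of the arguments in which it is not constant.

We write $f(\mathbf s)=\log\mathcal I(e^{\mathbf s})$. This function is nondecreasing and satisfies $f(\mathbf s+t\mathbf 1)=f(\mathbf s)+t$, so it is Lipschitz continuous. We call $\mathcal I$ *log-convex* if $f$ is convex, and *strictly monotonic* if it increases strictly in each argument from $L$.

A *system* consists of users $\mathcal K=\{1,\dots,K\}$, interference functions $\mathcal I_k$ on $\mathbb R^K_{++}$ with dependency sets $L_k$, and weights $\beta_k>0$. Self-interference, $k\in L_k$, is permitted. The system is *built from* a class of functions if each $\mathcal I_k$ is a member of the class evaluated at some distinct powers. The SIR of user $k$ is $p_k/\mathcal I_k(\mathbf p)$, and the problem of weighted proportional fairness is

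$$PF=\inf_{\mathbf s\in\mathbb R^K}G(\mathbf s),\qquad G(\mathbf s)=\sum_{k\in\mathcal K}\beta_k\big(f_k(\mathbf s)-s_k\big).\tag{1}$$

An *optimizer* is a minimizer $\mathbf s$, or the power vector $e^{\mathbf s}$. Proportional power vectors are regarded as the same optimizer. As in [1], there is no noise and there are no power constraints.

### B. Known Criteria

The *dependency matrix* has a one in position $(k,l)$ if $l\in L_k$, and a zero otherwise. Let $\mathcal C_0$ be the class of strictly monotonic log-convex interference functions for which

$$\mathcal I(\mathbf p)\ge c\max_{l\in L}p_l\quad\text{with some }c>0.\tag{2}$$

This is the positivity condition [1, Eq. (34)]. For unit weights and functions from $\mathcal C_0$, [1, Theorem 5] states that an optimizer exists if and only if row and column permutations make the dependency matrix block-irreducible with a positive main diagonal. The uniqueness criterion [1, Theorem 7] asks for a single block.

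For linear functions, with or without weights, these criteria are the classical theorems on matrix scaling [4], [5]; see [6, Theorem 3.1 and Lemma 3.10]. Later work added power constraints [7] and an axiomatic view of proportional fairness [8]. Log-convexity is known to delimit the class for which resource allocation problems have a concave formulation [9], and the class of regular bargaining problems on which Nash's axioms single out a solution [10]. Neither result decides when (1) is attained.

For utility maximization with adaptive beamformers, algorithms [11] and hardness results [12] are available under power constraints. We know of no existence criterion for (1) in that setting. Combinatorial existence criteria without convexity are known for nonlinear eigenvectors [13], [14], which correspond to SIR balancing rather than to (1).

### C. Problem Formulation and Contributions

We address three questions.

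1) *Existence:* For which interference functions is the existence criterion of [1] valid?
2) *Uniqueness:* For which functions is the uniqueness criterion valid as well?
3) *Adaptive receivers:* What replaces these criteria when receivers have several antennas?

Section II introduces the combinatorial tools. Section III answers the first question: log-convexity is dropped, and strict monotonicity and (2) are replaced by two weaker conditions. Both conditions are necessary if the class contains $\mathcal C_0$ and all weights are allowed.

Section IV answers the second question, for classes containing the linear functions and for all weights. It also shows that [1, Theorem 7] needs a hypothesis that is used in its proof but missing from its statement.

Section V answers the third question for channel vectors in general position. The difficult part, proved in the Appendix, is to show that an optimizer is missing on an open set of channels whenever the criterion fails.

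## II. Characterization of Interference Coupling

### A. Balanced Patterns

A *pattern* is a set $B\subseteq\mathcal K\times\mathcal K$ whose rows $B_k=\{l:(k,l)\in B\}$ are all nonempty. Its elements are called *links*. The dependency pattern is $D=\{(k,l):l\in L_k\}$. The *blocks* of $B$ are the connected components of the bipartite graph in which the links join rows to columns.

Let $\mathcal T(B)$ be the polytope of nonnegative matrices that vanish outside $B$ and have row sums and column sums $\beta_1,\dots,\beta_K$.

*Definition 2:* A pattern $B$ is *feasible* if $\mathcal T(B)\ne\emptyset$. It is *balanced* if some matrix in $\mathcal T(B)$ is positive on every link of $B$. It is *indecomposable* if it is balanced and has a single block.

For unit weights, "balanced" means total support and "indecomposable" means fully indecomposable. These are the conditions of [1, Theorems 5 and 7], respectively; see [15, Ch. 4].

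We write $\beta(S)=\sum_{l\in S}\beta_l$, and $P(E)$ for the sum of the entries of a matrix $P$ over $E$. For a set $S$ of columns, let

$$R_B(S)=\{k:B_k\cap S\neq\emptyset\},\qquad \sigma_B(S)=\beta(R_B(S))-\beta(S).$$

The following facts are classical.

*Lemma 1:*

1) $B$ is feasible if and only if $\sigma_B(S)\ge0$ for all $S$.
2) If $B$ is feasible but not balanced, then there is an $S$ such that $\sigma_B(S)=0$ and $B$ has a link in $R_B(S)\times S^c$.
3) If $B$ is balanced, then $\sigma_B(S)=0$ exactly when $S$ is a union of column sets of blocks.

Consequently, $B$ is indecomposable if and only if $\sigma_B(S)>0$ for all nonempty $S\ne\mathcal K$.

*Proof:* Part 1) is the supply–demand theorem [16]. Every $P\in\mathcal T(B)$ satisfies $\sigma_B(S)=P(R_B(S)\times S^c)$, which gives 3).

For 2), take $P\in\mathcal T(B)$ with maximal support and a link $(k,l)$ with $P_{kl}=0$. Start at row $k$. Move from rows to columns along positive entries of $P$, and from columns to rows along links of $B$. Let $R$ and $S$ be the rows and columns that can be reached.

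If $l\in S$, then $(k,l)$ closes an alternating cycle. Shifting a small mass around it enlarges the support of $P$, which is impossible. Hence $l\notin S$. By construction $R=R_B(S)$ and $P(R\times S^c)=0$, so $\sigma_B(S)=0$. ■

We will use the identity

$$g_B(\mathbf s):=\sum_k\beta_k\Big(\max_{l\in B_k}s_l-s_k\Big)=\int_{-\infty}^{\infty}\sigma_B(\{l:s_l>t\})\,dt,\tag{3}$$

which follows by writing each difference as an integral of indicator functions.

### B. Order of an Interference Function

A receiver that can suppress $N-1$ interferers is limited by the $N$th strongest one. For $1\le N\le|L|$, let $s_{[N]}$ denote the $N$th largest of the numbers $s_l$, $l\in L$.

*Definition 3:* An interference function has *order* $N$ if $f(\mathbf s)=s_{[N]}+o(\|\mathbf s\|_\infty)$ as $\|\mathbf s\|_\infty\to\infty$.

*Lemma 2:* $\mathcal I$ has order one if and only if $f(t\mathbf e_l)/t\to1$ as $t\to\infty$, for every $l\in L$.

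*Proof:* Necessity is immediate. For sufficiency, let $a$ and $b=s_l$ be the smallest and largest components of $\mathbf s$ on $L$. Then $a+f((b-a)\mathbf e_l)\le f(\mathbf s)\le b+f(\mathbf 0)$. ■

In particular, (2) implies order one.

*Definition 4:* Given numbers $1\le N_k\le|L_k|$, a *residual pattern* is obtained from $D$ by deleting exactly $N_k-1$ links from each row $k$.

If each $\mathcal I_k$ has order $N_k$, then

$$G(\mathbf s)=\min_{B\text{ residual}}g_B(\mathbf s)+o(\|\mathbf s\|_\infty).\tag{4}$$

*Lemma 3:* If all residual patterns are balanced, then each of them has the same blocks as $D$.

*Proof:* Let $B$ be residual and $(k,l)\in D\setminus B$. Let $R$ and $S$ be the rows and columns of the block of $B$ that contains column $l$, so $\beta(R)=\beta(S)$. Suppose $k\notin R$.

Replacing one link in row $k$ by $(k,l)$ gives a residual pattern $B'$. The rows in $R$ are unchanged, so every $P\in\mathcal T(B')$ has $P(R\times S)=\beta(S)$. This forces $P_{kl}=0$, although $B'$ is balanced. Thus no link of $D$ joins two blocks of $B$. ■

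## III. Existence of a Proportionally Fair Optimizer

We begin with a result for arbitrary orders, which will also be used in Section V.

*Theorem 1:* Let $\mathcal I_k$ have order $N_k$ for each $k$. If all residual patterns are balanced, then (1) has an optimizer. If some residual pattern is infeasible, then $PF=-\infty$.

*Proof:* Assume that all residual patterns are balanced. A block of $D$ has equal row weight and column weight, so $G$ is unchanged when a constant is added to $\mathbf s$ on the columns of a block. We may therefore restrict $G$ to the closed set on which the minimum of $\mathbf s$ over each block is zero.

For $0<t<\|\mathbf s\|_\infty$, the set $\{l:s_l>t\}$ is then nonempty and contains no complete block. By Lemmas 1 and 3 and by (3), there is a $c>0$ such that

$$g_B(\mathbf s)\ge c\|\mathbf s\|_\infty\quad\text{for all residual }B.\tag{5}$$

By (4), the continuous function $G$ is coercive on this set, so it attains its infimum.

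If $\sigma_B(S)<0$ for some residual $B$, then $G(t\mathbf 1_S)\le t\sigma_B(S)+o(t)\to-\infty$. ■

For order one, the only residual pattern is $D$. The converse then needs just the following property.

*Definition 5:* $\mathcal I$ is *unmasked* if, for every $\mathbf p>0$ and $l\in L$, replacing $p_l$ by a sufficiently small positive number strictly decreases $\mathcal I(\mathbf p)$.

Every function in $\mathcal C_0$ is unmasked and of order one. The next example shows that the converse fails.

*Example 1:* For $d=3$, let

$$\mathcal I(\mathbf p)=\frac{\max_l p_l}{1+\log(\max_lp_l/\min_lp_l)}.$$

This is an interference function of order one. It tends to zero with each $p_l$, so it is unmasked and violates (2). It is locally constant in a strictly intermediate argument, so it is not strictly monotonic. It is not log-convex, since $f(1,t,-t)=1-\log(2+|t|)$ for $|t|\le1$. Thus all three hypotheses of [1, Theorem 5] fail.

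*Theorem 2:*

1) Let $\mathcal I_1,\dots,\mathcal I_K$ be unmasked and of order one. For any positive weights, (1) has an optimizer if and only if $D$ is balanced.
2) If $\mathcal I$ is not of order one, then some system with unit weights, built from $\mathcal I$ and linear functions, has an indecomposable $D$ and $PF=-\infty$.
3) If $\mathcal I$ is not unmasked, then some system with weights in $\{1,2\}$, built from $\mathcal I$ and $\mathcal C_0$, has an optimizer although $D$ is not balanced.

Hence, among the classes containing $\mathcal C_0$, the unmasked functions of order one form the largest for which the criterion in 1) holds for all weights.

*Proof:* 1) Sufficiency is Theorem 1. For necessity we use the rescaling argument of [1, Appendix]. Let $\mathbf p$ be an optimizer. By Theorem 1, $D$ is feasible. If it is not balanced, Lemma 1 gives $S$ and $R=R_D(S)$ with $\beta(R)=\beta(S)$, and a link $(k,l)\in R\times S^c$.

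Multiply all powers in $S^c$ by $\epsilon<1$. For $j\notin R$, the value of $\mathcal I_j$ is multiplied by $\epsilon$. Since $\beta(R^c)=\beta(S^c)$, this cancels the change in $-\sum_j\beta_js_j$. For $j\in R$, the value of $\mathcal I_j$ does not increase, and $\mathcal I_k$ decreases strictly for small $\epsilon$. So $\mathbf p$ is not an optimizer, a contradiction.

In 2) and 3) we may assume that $\mathcal I$ depends on all of its $d$ arguments. Then $d\ge2$, because functions of one argument are linear.

2) By Lemma 2, after relabeling there is a $\theta<1$ with $f(t\mathbf e_1)\le\theta t$ for arbitrarily large $t$. Choose $m$ with $m(1-\theta)>d-1$, and let $K=m+d-1$. Put

$$\mathcal I_k(\mathbf p)=\mathcal I(p_k,p_{m+1},\dots,p_K)\quad(k\le m),\qquad \mathcal I_k(\mathbf p)=\sum_lp_l\quad(k>m).$$

A nonempty $S\subseteq\{1,\dots,m\}$ has $\sigma_D(S)=d-1$. Every other nonempty $S$ has $R_D(S)=\mathcal K$. Hence $D$ is indecomposable. Along the chosen values of $t$,

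$$G(t\mathbf 1_{\{1,\dots,m\}})\le(m\theta+d-1-m)\,t+(d-1)\log K\to-\infty .$$

3) Put $n=d-1$. After relabeling, there is a $\mathbf q>0$ such that $\mathcal I(q_1,\dots,q_n,t)\ge\mathcal I(\mathbf q)$ for all $t>0$. Take users $0,1,\dots,d$, with $\beta_0=\beta_d=1$ and $\beta_1=\dots=\beta_n=2$. Write $z_0=p_0$ and $z_l=p_l/q_l$ for $1\le l\le n$. Define $\mathcal I_0=\mathcal I(p_1,\dots,p_d)$, $\mathcal I_d=p_d$, and

$$\mathcal I_1=\dots=\mathcal I_n=J:=\frac1{2n}\Big(\sum_{l=0}^nz_l+(n-1)\max_{0\le l\le n}z_l\Big).$$

The function $J$ is a maximum of linear functions with positive coefficients, so it belongs to $\mathcal C_0$. Row $d$ uses up the whole weight of column $d$. Every matrix in $\mathcal T(D)$ therefore vanishes on the link $(0,d)$, and $D$ is not balanced.

Let $z_j$ be the smallest of $z_1,\dots,z_n$. Monotonicity and scale invariance give $\mathcal I_0\ge z_j\mathcal I(\mathbf q)$. Moreover, $2nJ\ge z_0-z_j+2\sum_{l=1}^nz_l$. The right-hand side is a sum of $2n$ positive terms, so the arithmetic–geometric mean inequality gives $J^{2n}\ge z_0z_j^{-1}\prod_{l=1}^nz_l^2$. Hence

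$$e^{G}=\frac{\mathcal I_0\,J^{2n}}{p_0\prod_{l=1}^np_l^2}\ge\frac{\mathcal I(\mathbf q)}{\prod_{l=1}^nq_l^2}.$$

Equality holds at $\mathbf p=(1,\mathbf q)$, which is therefore an optimizer. ■

## IV. Uniqueness of the Optimizer

Log-convexity plays no role in Theorem 2. For uniqueness, even log-convexity is not enough.

*Example 2:* Let $K=2$, with unit weights and

$$\mathcal I_1=\mathcal I_2=\max\{\sqrt{p_1p_2},\ (p_1+p_2)/4\}.$$

This function belongs to $\mathcal C_0$, and $D$ is indecomposable. We have $G\ge0$, with equality on a whole interval of ratios $p_1/p_2$. Thus [1, Theorem 7] does not hold as stated. Its proof invokes [1, Theorem 6], which assumes strict log-convexity.

*Definition 6:* $\mathcal I$ is *strictly log-convex* if $f$ is convex, and strictly convex on every segment whose direction is not constant on $L$.

Linear functions have this property, by Hölder's inequality.

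*Theorem 3:*

1) Let $\mathcal I_1,\dots,\mathcal I_K$ be strictly log-convex and of order one. For any positive weights, an optimizer exists if and only if $D$ is balanced, and there is exactly one optimizer if and only if $D$ is indecomposable.
2) Conversely, suppose that both equivalences hold for all weights and all systems built from $\mathcal I$ and linear functions. Then $\mathcal I$ is strictly log-convex and of order one.

*Proof:* 1) If $|L_k|\ge2$ and $l\in L_k$, then $t\mapsto f_k(\mathbf s+t\mathbf e_l)$ is nondecreasing and strictly convex, hence strictly increasing. So all the functions are unmasked, and Theorem 2 gives the first equivalence.

If $D$ has several blocks, rescaling one of them turns an optimizer into a different one. Now let $D$ have a single block, and let $\mathbf s,\mathbf s'$ be optimizers. As in [1, Lemma 6], each $f_k$ is affine on the segment between them, so $\mathbf s-\mathbf s'$ is constant on each $L_k$. By connectedness it is constant on $\mathcal K$.

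2) Theorem 2 shows that $\mathcal I$ has order one. We may assume that it depends on all of its $d\ge2$ arguments.

Given a probability vector $\mathbf w\in\mathbb R^d_+$, form a system of $d$ users with $\mathcal I_1=\mathcal I$ and $\beta_1=1$. For $l\ge2$, put $\mathcal I_l=p_1$ and $\beta_l=w_l$ if $w_l>0$, and put $\mathcal I_l=p_l$ and $\beta_l=1$ if $w_l=0$. Then

$$G(\mathbf s)=f(\mathbf s)-\mathbf w^T\mathbf s.$$

The polytope $\mathcal T(D)$ consists of one matrix, whose first row is $\mathbf w$. So $D$ is indecomposable if $\mathbf w>0$, and is not balanced otherwise.

Let $\varphi$ be the restriction of $f$ to $s_d=0$. Identify $\mathbf w$ with its first $d-1$ components, which range over a simplex $\Delta\subset\mathbb R^{d-1}$. By hypothesis, $\varphi(\mathbf s)-\mathbf w^T\mathbf s$ has a unique minimizer $\mathbf s(\mathbf w)$ for $\mathbf w$ in the interior of $\Delta$, and none for $\mathbf w$ on the boundary. We deduce convexity from the smoothness of the conjugate $\varphi^*$, a known device in convex analysis (cf. [17]).

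Because $\mathcal I$ has order one, $\mathbf s(\mathbf w)$ is locally bounded in the interior of $\Delta$. Limits of minimizers are minimizers. Hence $\mathbf s(\mathbf w)$ is continuous, and its norm tends to infinity as $\mathbf w$ approaches the boundary. For interior points $\mathbf w,\mathbf w'$,

$$\mathbf s(\mathbf w)^T(\mathbf w'-\mathbf w)\le\varphi^*(\mathbf w')-\varphi^*(\mathbf w)\le\mathbf s(\mathbf w')^T(\mathbf w'-\mathbf w),$$

so $\nabla\varphi^*(\mathbf w)=\mathbf s(\mathbf w)$. Outside $\Delta$ we have $\varphi^*=+\infty$, as is seen by testing with $-t\mathbf e_l$ and $t\mathbf 1$.

Thus $\varphi^*$ is essentially smooth. By [18, Theorem 26.1], such a function has no subgradients outside the interior of its domain.

The convex function $\varphi^{**}$ is finite, so it has a subgradient $\mathbf w$ at any given point $\mathbf x$. Then $\mathbf x\in\partial\varphi^*(\mathbf w)$, so $\mathbf w$ is interior and $\mathbf x=\mathbf s(\mathbf w)$. Consequently, at every $\mathbf x$ the function $\varphi$ has an affine minorant that touches it only at $\mathbf x$. Hence $\varphi$ is strictly convex, and $\mathcal I$ is strictly log-convex. ■

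## V. Multi-Antenna Receivers

### A. Optimal Linear Beamforming

Let receiver $k$ have $N_k\le|L_k|$ antennas. (With more antennas than interferers, it could generically remove all interference.) Its signal arrives along $\mathbf h_k\in\mathbb C^{N_k}$, and interferer $l\in L_k$ arrives along $\mathbf h_{kl}\in\mathbb C^{N_k}$.

A *channel* is the collection of all these vectors. It is in *general position* if, for each $k$, any $N_k$ of the vectors $\mathbf h_k$ and $\mathbf h_{kl}$, $l\in L_k$, are linearly independent. These channels form an open set of full Lebesgue measure.

The beamformer that maximizes the SIR gives

$$\mathcal I_k(\mathbf p)=\min_{\mathbf u^H\mathbf h_k=1}\sum_{l\in L_k}p_l|\mathbf u^H\mathbf h_{kl}|^2=\frac1{\mathbf h_k^HQ_k^{-1}\mathbf h_k},\qquad Q_k=\sum_{l\in L_k}p_l\mathbf h_{kl}\mathbf h_{kl}^H.\tag{6}$$

The minimizer is $\mathbf u_k=\mathcal I_k(\mathbf p)Q_k^{-1}\mathbf h_k$. The share of interferer $l$ in the remaining interference is

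$$w_{kl}=\frac{p_l|\mathbf u_k^H\mathbf h_{kl}|^2}{\mathcal I_k(\mathbf p)}=\frac{\partial f_k}{\partial s_l}.$$

The next lemma says that a strong interferer has a small share because it is nulled, while a weak interferer has a share proportional to its power.

*Lemma 4:* For every compact set of channels in general position there is a $C\ge1$ with the following property. Fix $k$ and $\mathbf p>0$. Let $Z\subset L_k$ index $N_k-1$ largest powers in $L_k$, and put $\mu=\max_{l\in L_k\setminus Z}p_l$. Then:

1) $\mu/C\le\mathcal I_k(\mathbf p)\le C\mu$.
2) $w_{kl}\le C\mu/p_l$ for $l\in Z$.
3) If $p_j\ge C\mu$ for all $j\in Z$, then $w_{kl}\ge p_l/(C\mu)$ for $l\in L_k\setminus Z$.

*Proof:* Any $N_k$ of the vectors at receiver $k$ form a basis. By compactness, these bases and their duals are uniformly bounded. All constants below depend only on the compact set.

Let $\mathbf u^Z$ satisfy $(\mathbf u^Z)^H\mathbf h_k=1$ and be orthogonal to $\mathbf h_{kj}$ for $j\in Z$. Inserting it in (6) gives $\mathcal I_k=O(\mu)$. The $N_k$ strongest interferers form a basis, so $\mathcal I_k\ge c\mu\|\mathbf u_k\|^2$ with $c>0$. Since $\|\mathbf u_k\|\ge1/\|\mathbf h_k\|$, we obtain 1), and also $\|\mathbf u_k\|=O(1)$.

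For $l\in Z$, let $\mathbf v$ be the vector dual to $\mathbf h_{kl}$ in the basis formed by $\mathbf h_k$ and the $\mathbf h_{kj}$, $j\in Z$. Multiplying $Q_k\mathbf u_k=\mathcal I_k\mathbf h_k$ by $\mathbf v^H$ gives

$$p_l\,\mathbf h_{kl}^H\mathbf u_k=-\sum_{j\in L_k\setminus Z}p_j(\mathbf v^H\mathbf h_{kj})(\mathbf h_{kj}^H\mathbf u_k)=O(\mu).$$

Thus $|\mathbf h_{kl}^H\mathbf u_k|=O(\mu/p_l)$, which with 1) proves 2).

Since $\mathbf u_k-\mathbf u^Z$ is orthogonal to $\mathbf h_k$, the same estimate shows that $\|\mathbf u_k-\mathbf u^Z\|=O(\sum_{j\in Z}\mu/p_j)$. For $l\notin Z$, general position keeps $|(\mathbf u^Z)^H\mathbf h_{kl}|$ bounded away from zero. This proves 3) for sufficiently large $C$. ■

By part 1), the function (6) has dependency set $L_k$ and order $N_k$, and the error term in (4) is bounded. For $N_k\ge2$ it is not log-convex, because $s_{[N_k]}=\lim_{t\to\infty}f_k(t\mathbf s)/t$ is not convex.

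### B. Boundedness, Existence, and Uniqueness

In contrast to Theorem 2, existence can now depend on the strength of the coupling.

*Example 3:* Let $K=3$, with unit weights and single antennas at receivers 1 and 2. Give receiver 3 the vectors $\mathbf h_3=(1,0)^T$ and $\mathbf h_{3l}=(1,e^{2\pi il/3})^T$ for $l=1,2,3$. Then $\mathcal I_3=3(p_1p_2+p_1p_3+p_2p_3)/(p_1+p_2+p_3)$, so

$$\frac{e^G}3=\frac{\mathcal I_1\mathcal I_2}{p_1+p_2+p_3}\Big(\frac1{p_1}+\frac1{p_2}+\frac1{p_3}\Big).\tag{7}$$

Take $\mathcal I_1=p_1+p_2+\eta p_3$ and $\mathcal I_2=p_1+p_2$, with $\eta>0$. Under the normalization $p_1+p_2=1$, the best choice is $p_1=p_2$, and (7) becomes

$$4\eta+\frac{4-3\eta+1/p_3}{1+p_3}.$$

An optimizer exists if and only if $\eta>4/3$.

We therefore ask when existence is guaranteed regardless of the gains, as is done for eigenvectors in [13]. This question has a purely combinatorial answer.

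*Theorem 4:* Fix sets $L_k$, antenna numbers $1\le N_k\le|L_k|$, and positive weights, and consider the functions (6).

1) For each channel in general position, $PF>-\infty$ if and only if all residual patterns are feasible.
2) If all residual patterns are balanced, then every channel in general position has an optimizer. Otherwise, there is a nonempty open set of such channels with no optimizer. One can reach such a set from any channel in general position by multiplying the vectors $\mathbf h_{kl}$ by positive scalars.
3) Almost every channel has exactly one optimizer if and only if all residual patterns are indecomposable.

*Proof:* Part 1) follows from (3), Lemma 1, Theorem 1, and the boundedness of the error in (4). The first assertion of 2) is Theorem 1. The rest of 2) is proved in the Appendix.

For 3), assume first that almost every channel has exactly one optimizer. By 2), all residual patterns are balanced. The pattern $D$ has a single block, since otherwise one block could be rescaled. By Lemma 3, all residual patterns are indecomposable.

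Conversely, assume that they are all indecomposable. By (5) and Lemma 4, the optimizers with $\min_ls_l=0$ are bounded, locally uniformly in the channel. Since $G$ is smooth in $\mathbf s$ and in the channel, $PF$ is a locally Lipschitz function of the channel. By Rademacher's theorem it is differentiable almost everywhere.

Fix a channel at which it is differentiable, and let $\mathbf s$ be an optimizer. As a function of the channel, $G(\mathbf s)-PF$ is nonnegative and vanishes at the fixed channel. Hence its derivative vanishes there. By (6), the differential of $G(\mathbf s)$ with respect to $\mathbf h_k$ is $-2\beta_k\operatorname{Re}(\mathbf u_k^H\,d\mathbf h_k)$. It follows that all optimizers have the same beamformers $\mathbf u_1,\dots,\mathbf u_K$.

Freeze these beamformers. The resulting linear functions $\sum_lp_l|\mathbf u_k^H\mathbf h_{kl}|^2$ majorize the $\mathcal I_k$, with equality at every optimizer. So every optimizer also solves this linear system. Each $\mathbf u_k$ is orthogonal to at most $N_k-1$ of the $\mathbf h_{kl}$. The dependency pattern of the linear system therefore contains a residual pattern, and has a single block. By Theorem 3, the linear system has at most one optimizer. ■

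Theorem 4 applies to any channel distribution with an everywhere positive density, such as independent Rayleigh fading. An optimizer then exists with probability one if and only if all residual patterns are balanced. For $N_1=\dots=N_K=1$ we recover the criteria of [1] for linear functions.

*Example 4:* Let $K\ge3$, with unit weights and $L_k=\mathcal K\setminus\{k\}$. Let $n_r$ be the number of receivers with at most $r$ antennas. In general,

$$\min_{B\text{ residual}}\sigma_B(S)=\beta(\{k:|L_k\cap S|\ge N_k\})-\beta(S).\tag{8}$$

Here the minimum of (8) over all $S$ with $|S|=r$ is $\max\{n_{r-1},n_r-r\}-r$. Since $D$ has a single block, an optimizer exists for almost every channel if and only if

$$\max\{n_{r-1},\,n_r-r\}>r\quad\text{for }r=1,\dots,K-1.$$

It is then also unique for almost every channel.

*Example 5:* In part 3) of Theorem 4, "almost every" cannot be replaced by "every channel in general position". In (7), take $\mathcal I_1=p_1+\epsilon p_2+9p_3$ and $\mathcal I_2=\epsilon p_1+p_2+9p_3$, with $\epsilon>0$. All residual patterns are indecomposable, so an optimizer exists.

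For $p_1=p_2=1$, the value of (7) is at least $36(2p_3+1)/(2+p_3)\ge18$. At $\mathbf p=(3,\epsilon^{-1/2},1)$ it tends to $16$ as $\epsilon\to0$. For small $\epsilon$, every optimizer thus has $p_1\neq p_2$, and exchanging these two powers gives a second optimizer.

### C. Complexity of the Criterion

With single antennas, the criterion can be tested in polynomial time by bipartite matching or network flows. A second antenna changes this.

*Theorem 5:* Given the sets $L_k$ and numbers $N_k\in\{1,2\}$, with unit weights, it is coNP-complete to decide whether an optimizer exists for almost every channel.

*Proof:* By Theorem 4, a residual pattern that is not balanced certifies a negative answer, and it can be checked by matching.

For hardness we reduce from vertex cover [19]. Take a graph with vertex set $V$, $|V|=n$, and $m$ edges, and a bound $\kappa\ge0$. After the usual removal of vertices of degree at most one and of trivial instances, we may assume that all degrees are at least two and that $\kappa\le n-2$. In particular, $m\ge n$.

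The transmitters are $V\cup X$, where $X$ is a new set of size $m-\kappa$. Each edge $\{a,b\}$ gives a two-antenna receiver with dependency set $X\cup\{a,b\}$. There are also $n-\kappa$ single-antenna receivers that depend on all transmitters. Receivers are paired with transmitters arbitrarily.

Every residual pattern has a full row, and hence a single block. By Lemma 1 and (8) with $S=U^c$, the criterion fails exactly when $\nu(U)\ge|U|$ for some nonempty $U\ne\mathcal K$, where

$$\nu(U)=\#\{k:|L_k\setminus U|\le N_k-1\}.$$

Only the edge receivers can contribute to $\nu(U)$. Put $A=U\cap V$ and distinguish three cases.

- If $|X\setminus U|\ge2$, then $\nu(U)=0<|U|$.
- If $|X\setminus U|=1$, then $\nu(U)$ counts the edges inside $A$. By the degree bound, $\nu(U)\le m-(n-|A|)<m-\kappa-1+|A|=|U|$.
- If $X\subseteq U$, then $\nu(U)=m-r$, where $r$ edges are not covered by $A$. So $\nu(U)\ge|U|$ is equivalent to $|A|+r\le\kappa$.

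A set $A$ with $|A|+r\le\kappa$ exists exactly when there is a vertex cover of size at most $\kappa$, and such a set has $A\ne V$. ■

## VI. Conclusion

For weighted proportional fairness without noise or power constraints, the existence criterion of [1] holds for all unmasked interference functions of order one, and for no larger class. The existence and uniqueness criteria hold together for the strictly log-convex functions of order one, and again for no larger class. These maximality statements concern validity for all weights; with unit weights we have shown only that order one is necessary.

For optimal linear beamforming, the same criteria decide existence and uniqueness for almost every channel, once they are imposed on all residual patterns.

Two problems remain open here. One is the treatment of channels that are not in general position. The other is to describe the channels that still have an optimizer when the criterion fails, as in Example 3.

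## Appendix: Proof of Theorem 4, Part 2)

If some residual pattern is infeasible, then no channel in general position has an optimizer, by part 1). So assume that all residual patterns are feasible, and that one of them, $B^*$, is not balanced. Normalize $\beta(\mathcal K)=1$.

Let $\mathcal H$ be a compact neighborhood of the given channel, consisting of channels in general position. Take $C$ from Lemma 4 for $\mathcal H$, and put $c=\log C$. We will replace each $\mathbf h_{kl}$ by $e^{T\alpha_{kl}/2}\mathbf h_{kl}$, and show that no channel in the image of $\mathcal H$ has an optimizer. This image has nonempty interior, so the claim will follow.

Exponentially separated gains lead to an assignment problem, as in the analysis of generalized degrees of freedom [20]. That approximation has a bounded error and cannot decide attainment by itself. We use it to locate a hypothetical optimizer, and then contradict the exact stationarity condition.

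*Step 1 (Choice of the gains).* Each $\mathcal T(B)$ with $B$ residual is a nonempty face of $\mathcal T(D)$. Call $\langle\alpha,P\rangle=\sum_{k,l}\alpha_{kl}P_{kl}$ the *value* of $P$. Perturb the indicator of $D\setminus B^*$ slightly and generically, and then rescale it. This gives an $\alpha$ with two properties:

- The values of distinct vertices of $\mathcal T(D)$ differ by at least one.
- Every vertex outside $\mathcal T(B^*)$ has a larger value than every vertex of $\mathcal T(B^*)$.

Let $\omega(B)$ be the maximal value on $\mathcal T(B)$, and let $\omega$ be the minimum of $\omega(B)$ over all residual $B$.

No residual $B$ with $\omega(B)=\omega$ is balanced. For $B=B^*$ this is our assumption. Any other $B$ has the same size as $B^*$, so it contains a link outside $B^*$. If $B$ were balanced, some vertex of $\mathcal T(B)$ would be positive on that link, and then $\omega(B)>\omega(B^*)\ge\omega$.

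Finally, choose $T$ so large that $\tau=T-2c$ satisfies

$$e^\tau>KC^2/\min_k\beta_k.\tag{9}$$

In particular, $\tau>c\ge0$.

*Step 2 (Location of an optimizer).* Put $x_{kl}=s_l+T\alpha_{kl}$. The rescaled receiver $k$ behaves like the original one with powers $e^{x_{kl}}$, so Lemma 4 applies to these powers. For residual $B$, let

$$g_B^T(\mathbf s)=\sum_k\beta_k\Big(\max_{l\in B_k}x_{kl}-s_k\Big).$$

Lemma 4 gives $|G-\min_Bg_B^T|\le c$. Linear programming duality for the transportation problem gives $\min_{\mathbf s}g_B^T(\mathbf s)=T\omega(B)$. Hence $PF\le T\omega+c$.

Suppose that $\mathbf s$ is an optimizer. From now on, let $B$ be obtained by deleting from each row $k$ a set of $N_k-1$ links with the largest $x_{kl}$. Then $g_B^T(\mathbf s)\le G(\mathbf s)+c\le T\omega+2c$. Define

$$y_{kl}=x_{kl}-\max_{j\in B_k}x_{kj},\qquad(k,l)\in D.$$

We have $y\le0$ on $B$ and $y\ge0$ on $D\setminus B$. For every $P\in\mathcal T(D)$, the prescribed row and column sums give

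$$\langle y,P\rangle=T\langle\alpha,P\rangle-g_B^T(\mathbf s)\ge T(\langle\alpha,P\rangle-\omega)-2c.\tag{10}$$

Let $P^0$ be the vertex of maximal value in $\mathcal T(B)$. If $\omega(B)>\omega$, then $\omega(B)\ge\omega+1$, and (10) gives $0\ge\langle y,P^0\rangle\ge\tau$, which is false. So $\omega(B)=\omega$, and $B$ is not balanced.

By Lemma 1, there are $S$ and $R=R_B(S)$ with $\beta(R)=\beta(S)$ such that $E=B\cap(R\times S^c)$ is nonempty. Let $y^*$ be the maximum of $y$ on $E$. The pattern $B$ has no link in $R^c\times S$. Since $\beta(R)=\beta(S)$,

$$P(R\times S^c)=P(R^c\times S)\quad\text{for all }P\in\mathcal T(D).\tag{11}$$

*Step 3 (An exchange argument).* We claim that

$$y_{kl}\ge\tau\ \text{ on }D\setminus B,\qquad y_{kl}+y^*\ge\tau\ \text{ on }D\cap(R^c\times S).\tag{12}$$

Fix $(k,l)\in D\setminus B$, and choose $j$ with $P^0_{kj}>0$. Replacing $(k,j)$ by $(k,l)$ turns $B$ into another residual pattern $B'$. Let $P$ be the vertex of maximal value in $\mathcal T(B')$.

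The value of $P$ is at least $\omega$, and $P\ne P^0$ because $P_{kj}=0$. Its value is therefore at least $\omega+1$. By (10),

$$P_{kl}\,y_{kl}+\sum_{(a,b)\in B}P_{ab}\,y_{ab}\ge\tau.\tag{13}$$

The sum is nonpositive and $P_{kl}\le1$. Hence $P_{kl}>0$ and $y_{kl}\ge\tau$.

Now let $(k,l)\in R^c\times S$. It is then the only link of $B'$ in that set, and (11) gives $P(E)=P_{kl}$. The sum in (13) is thus at most $P_{kl}\,y^*$. So $P_{kl}(y_{kl}+y^*)\ge\tau$, which proves (12).

*Step 4 (Stationarity fails).* Let $W_{kl}=\beta_kw_{kl}$, where the shares are evaluated at the optimizer. The row sums of $W$ are the weights, and $\nabla G(\mathbf s)=0$ says the same of its column sums. Thus $W\in\mathcal T(D)$.

By (12) and $\tau>c$, part 3) of Lemma 4 applies to every receiver. Using it at a link of $E$ where $y=y^*$, we get

$$W(R\times S^c)\ge C^{-1}e^{y^*}\min_k\beta_k.$$

Every link of $D$ in $R^c\times S$ is a deleted link. Part 2) of Lemma 4 and (12) therefore give

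$$W(R^c\times S)\le\sum_{(k,l)\in D\cap(R^c\times S)}\beta_k\,Ce^{-y_{kl}}\le KCe^{y^*-\tau}.$$

By (9), the first quantity is strictly larger than the second. This contradicts (11), so no optimizer exists. ■
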